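# The Cost of a Fixed Time Step in Hamiltonian Locality Testing

Claude

*Autonomous unpublished manuscript*

## Abstract

Hamiltonian locality testing asks whether an $n$-qubit Hamiltonian $H$ with $\|H\|_\infty\le1$ is $k$-local or $\varepsilon$-far from $k$-local in normalized Frobenius norm. The Trotterized postselection algorithm of [Kallaugher, Liang '25] decides this in forward evolution time $O(\varepsilon^{-2})$, which is now known to be optimal. However, it takes time steps of length $\Theta(\varepsilon)$.

We prove that shrinking steps are necessary. Given only forward, possibly controlled, queries to $e^{-i\tau H}$ for a fixed $\tau\in(0,\pi)$, the cost in the worst case over $n$ and $k$ is
$$\varepsilon^{-\frac{4\pi}{2\pi-\tau}+o(1)}.$$
The exponent rises continuously from $2$ to $4$, whereas with inverse queries it is $1$. The lower bound holds for arbitrary adaptive and coherent algorithms, provided $k\ge\mathrm{poly}(1/\varepsilon)$ and $n\ge2k$. The matching algorithm works for all $n$ and $k$, and uses controlled queries.

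## 1 Introduction

A property tester for Hamiltonians interacts with an unknown $H$ through its dynamics and decides whether $H$ has a given structure or is far from having it. The first such tester for *$k$-locality*, meaning that every Pauli term has weight at most $k$, was given in [BCO24]. The usual cost is the total time spent evolving under $H$.

With forward evolution alone, time $O(\varepsilon^{-3})$ was achieved in [BCO24, ADG24]. Kallaugher and Liang [KL25] reduced this to $O(\varepsilon^{-2})$, and showed that the cost is $\Theta(\varepsilon^{-1})$ when time can be reversed. Building on the separation of [TW25] for amplitude estimation, [ELZ26] and [ACC+26] proved that $\Omega(\varepsilon^{-2})$ forward time is necessary. The bounds for tolerant testing were then improved in [KK26].

Total time does not record how finely the evolution must be divided. The algorithm of [KL25] interrupts it after every interval of length $\varepsilon/100$, and the intervals in [KK26] also shrink with $\varepsilon$. For Hamiltonians *promised* to be sparse or local, recent work obtains optimal precision scaling with long steps [SLO26, ST26]. The familiar obstruction to long steps is aliasing [ZG26]: $e^{-i\pi P}=-I$ for every Pauli $P$. But for $\tau<\pi$, the unitary $e^{-i\tau H}$ determines $H$ stably.

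Can locality be tested in time $\varepsilon^{-2}$ with a step that does not depend on $\varepsilon$? We show that it cannot, however small the step, and we determine the exponent for every step length below $\pi$.

### 1.1 Our Results

A *$\tau$-step algorithm* accesses $H$ only through controlled applications of $U=e^{-i\tau H}$. With $T$ queries it uses evolution time $\tau T$. An *$(\varepsilon_1,\varepsilon_2)$-tester* decides, with probability at least $2/3$, whether the distance from $H$ to the $k$-local Hamiltonians is at most $\varepsilon_1$ or at least $\varepsilon_2$. Throughout, $\|H\|_\infty\le1$, $0\le\varepsilon_1<\varepsilon_2\le1$, and
$$\varepsilon:=\sqrt{\varepsilon_2^2-\varepsilon_1^2}.$$

Our main result is a lower bound that exceeds $\varepsilon^{-2}$ already in the intolerant case $\varepsilon_1=0$.

**Theorem 1.** *Fix $\tau\in(0,\pi)$ and $\delta>0$. Let $\varepsilon$ be sufficiently small, $\varepsilon_1\le1/2$, $k\ge\varepsilon^{-204}$ and $n\ge2k$. Every $\tau$-step $(\varepsilon_1,\varepsilon_2)$-tester makes at least $\varepsilon^{-\frac{4\pi}{2\pi-\tau}+\delta}$ queries.*

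To our knowledge, the best previous bound in this model was the $\Omega(\varepsilon^{-2})$ inherited from [ELZ26, ACC+26, KK26]. The new exponent is optimal.

**Theorem 2.** *Fix $\tau\in(0,\pi)$ and $\delta>0$. For all $n$ and $k$ there is a $\tau$-step $(\varepsilon_1,\varepsilon_2)$-tester making $O\big(\varepsilon^{-\frac{4\pi}{2\pi-\tau}-\delta}\big)$ controlled queries, where the constant depends only on $\tau$ and $\delta$.*

For example, the exponent for the oracle $e^{-iH}$ is $2.378\ldots$. The proof of Theorem 1 also applies when the step depends on $\varepsilon$.

**Corollary 3.** *Fix $\tau_0<\pi$. Suppose that for every $\varepsilon$ there is a step $\tau(\varepsilon)\le\tau_0$ with which $(0,\varepsilon)$-testing takes evolution time $\varepsilon^{-2}\,\mathrm{polylog}(1/\varepsilon)$, uniformly in $n$ and $k$. Then $\tau(\varepsilon)=O\big(\frac{\log\log(1/\varepsilon)}{\log(1/\varepsilon)}\big)$.*

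With access to $U^\dagger$, standard methods give a $(0,\varepsilon)$-tester with $O(\varepsilon^{-1-\delta})$ queries (Appendix A). At any fixed step, time reversal therefore gives a super-quadratic speedup, which approaches quartic as $\tau\to\pi$.

**Remark 4.** We have not optimized the exponent $204$, and we leave the case of constant $k$ open. Theorem 2 bounds queries and evolution time only. We make no claim about its classical postprocessing time.

## 2 Proof Overview

### 2.1 Lower Bound

As in the polynomial method [BBC+01], the final state of the algorithm is a polynomial in the entries of $U$. No complex conjugates appear, so it extends holomorphically to contractions. The Hamiltonian is a logarithm of $U$, and so has a branch point at zero.

We make the entries of a diagonal $U$ depend on a hidden parameter $w$. The final state is holomorphic in a strip of height $\pi$, while the entries of $H$ are singular at height $\pi-\tau$. A signed average of entries of $H$ can then contain an oscillation $e^{-(\pi-\tau)\omega}\cos\omega w$.

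Now modulate the distribution of $w$ at frequency $\omega$, with amplitude just below $T^{-1/2}$. Informally, sampling cannot detect this. Coherent phase accumulation sees only what survives moving the contour to the top of the strip, namely $T^{-1/2}e^{-\pi\omega}$. This is $1/T$ when $e^{\pi\omega}=\sqrt T$. Yet the signed average moves by about
$$T^{-1/2}e^{-(\pi-\tau)\omega}=T^{-1+\tau/2\pi}.$$

To beat $\varepsilon^{-2}$, we must hide a change of this size in the *squared* distance, starting from distance zero. We use many independent sites, each holding a vector $w$ and a number $\eta$. In the local case $\eta=f(w)$, where $f$ is such a signed average. In the far case we add noise of variance about $T^{-1+\tau/2\pi}$ to $\eta$, and compensate with a modulation of $w$.

An algorithm that could read $w$ and $\eta$ at one site would find the noise. As in Forrelation [Aar10], we prevent this by spreading the values $\eta$ across many entries. We also store only their projection onto a subspace of about half the dimension.

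We prove indistinguishability by showing that a tensor power of a $2\times2$ block form is almost nonnegative on the algorithm's states. This is modeled on the semidefinite characterization of fidelity [Wat13]. The form itself is indefinite, so we split it into two parts. One carries a surplus of Gaussian smoothing in $\eta$, and the other becomes positive once smoothed. Because only a projection of $\eta$ is stored, smoothing can be moved from the first kind of site to the second.

### 2.2 Upper Bound

The squared distance is a contour integral of a two-variable resolvent function of $U$. Sampling estimates this function to accuracy $N^{-1/2}$ away from the spectrum. On the part of the unit circle away from the spectrum, phase estimation achieves accuracy $N^{-1}$. The contour can be pushed towards this accurate region until it meets the branch point of the logarithm. The three-lines theorem, a standard tool for stable continuation [Tre20], then gives error about $N^{-1+\tau/2\pi}$.

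## 3 Preliminaries

### 3.1 Quantum Information

Write $\widehat X(P)=2^{-n}\mathrm{Tr}(PX)$. The distance from $H$ to the $k$-local Hamiltonians is $\|H_{>k}\|_2=\big(\sum_{|P|>k}\widehat H(P)^2\big)^{1/2}$. We do not assume that $H$ is traceless (but see Remark 16).

Algorithms may use arbitrary ancillas and $H$-independent operations. By deferring measurements, we may assume that an algorithm prepares a unit vector $\Psi$ and ends with a projective measurement.

**Fact 5** ([MW24]). *If a polynomial $p$ of degree $r$ satisfies $|p|\le1$ on the unit circle, then $p(U)$ is the top-left block of a circuit making $r$ controlled queries to $U$ and none to $U^\dagger$.*

### 3.2 Complex Analysis

Define
$$\zeta_\tau(w)=\frac{e^w+e^{-i\tau}}{1+e^{w-i\tau}},\qquad\text{so that}\qquad|\zeta_\tau(x+iy)|^2=\frac{\cosh x+\cos(y+\tau)}{\cosh x+\cos(y-\tau)}.$$
The following properties are direct calculations. The integral is a standard residue computation.

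**Fact 6.** *Let $0<\tau\le\tau_0<\pi$.*

1. *On $\mathbb R$ we have $\zeta_\tau=e^{-i\tau\phi}$, where $\phi$ is odd, $|\phi|<1$, and*
$$\phi'(x)=\frac{-\sin\tau}{\tau(\cosh x+\cos\tau)},\qquad\int_{\mathbb R}\phi'(x)\cos(\omega x)\,dx=-\frac{2\pi\sinh\tau\omega}{\tau\sinh\pi\omega}.$$
2. *For small $\gamma>0$, $\zeta_\tau$ is holomorphic and bounded by $e^{C\gamma}$ on $-\gamma\le\operatorname{Im}w\le\pi$, where $C=C(\tau_0)$. It has modulus $1$ when $\operatorname{Im}w\in\{0,\pi\}$.*
3. *$\zeta_\tau$ maps $0<\operatorname{Im}w<2\pi$ conformally onto the Riemann sphere minus the arc $\{e^{i\vartheta}:|\vartheta|\le\tau\}$. Horizontal lines map to circular arcs joining $e^{\pm i\tau}$. The zero and the pole are at $i(\pi\mp\tau)$.*

A bounded holomorphic function on a closed strip equals its average against *harmonic measure* on the boundary. For the strip $0\le\operatorname{Im}w\le h$ and the point $iy$, this probability measure has density
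$$\frac1{2h}\cdot\frac{\sin(\pi y/h)}{\cosh(\pi x/h)\pm\cos(\pi y/h)}\tag{1}$$
on the top ($+$) and bottom ($-$) lines.

### 3.3 Hermitian Forms

We identify a Hermitian form with its values $F(u)=F(u,u)$, and order forms by these values. Simultaneous diagonalization on finite-dimensional subspaces gives two rules:

- If $0\le F_j\le F_j'$ for all $j$, then $0\le\bigotimes F_j\le\bigotimes F_j'$.
- If $|F_j|\le F_j'$ for all $j$, then $|\bigotimes F_j|\le\bigotimes F_j'$.

Forms extend to vector-valued functions by tensoring with the inner product.

## 4 Lower Bound

Fix an integer $J\ge2$ and $\tau_0<\pi$, and let $\tau\le\tau_0$. In this section $c,C,c_0,c_1$ and all implied constants depend only on $J$ and $\tau_0$. For a $T$-query algorithm, define
$$\gamma=\frac{c_0}T,\qquad e^{-\pi(J+1)\lambda}=\sqrt\gamma,\qquad M=e^{\tau J\lambda},\qquad A=\alpha\gamma M,\qquad s=\sqrt\alpha\,\gamma M^2.$$
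Note that $\gamma M^2\le1$. The small constant $c_0$ is fixed in Section 4.3. The small constant $\alpha$ is fixed in Lemma 13, and no constant before that point depends on it. We then take $\tau\log T$ sufficiently large, which makes both $T$ and $M$ large, and $o(1)$ refers to this limit.

Let $d$ be the least power of $4$ with $d\ge T^{12}$, let $m$ be the least power of $2$ with $m\ge T^{13}$, and put $\kappa=\pi T/\sqrt d$.

### 4.1 Two Distributions

Let $K=4J-1$, and let $\nu$ be the standard Gaussian measure on $\mathbb R^K$. Put
$$\Omega=\{w\in\mathbb C^K:-\gamma\le\operatorname{Im}w_l\le\pi\text{ for all }l\},\qquad\Gamma=\big(\mathbb R\cup(\mathbb R+i\pi)\big)^K.$$
Call a function *analytic* if it is bounded on $\Omega$ and holomorphic near it. Let $\sigma$ be the product probability measure on $\Gamma$ with density $1/(2\pi\cosh x)$ on each line. For scalar functions of $w$, $\|\cdot\|$ is the $L^2(\sigma)$ norm. Note that $\nu\le C\sigma$. For $\xi\in\mathbb R^K$, write $|\xi|_+=\sum_l\max(\xi_l,0)$.

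**Lemma 7.** *If $|\xi|_+>0$, there is a complex measure $\rho_\xi$ on $\Gamma$ that annihilates all analytic functions and satisfies*
$$|\rho_\xi-e^{i\xi\cdot w}\nu|\le Ce^{-\pi|\xi|_+}\sigma,\qquad\operatorname{Re}\rho_\xi=\big(\cos(\xi\cdot w)+O(e^{-\pi|\xi|_+})\big)\nu.$$
*In particular, $|\nu(e^{i\xi\cdot w}g)|\le Ce^{-\pi|\xi|_+}\|g\|$ for analytic $g$.*

*Proof.* Let $b$ be the indicator vector of $\{l:\xi_l>0\}$. Let $E(w)$ be the entire extension of the density of $e^{i\xi\cdot w}\nu$, and set
$$\widetilde E(w)=E(w)-\overline{E(\bar w+2\pi ib)}.$$
Give $\rho_\xi$ density $\widetilde E$ on $\mathbb R^K$ and density $-\widetilde E$ on $\mathbb R^K+i\pi b$. It annihilates analytic functions by Cauchy's theorem. On the second plane $\widetilde E$ is purely imaginary. The bounds follow from $|E(x+iyb)|\le Ce^{-y|\xi|_+}|E(x)|$ for $0\le y\le2\pi$. ∎

Consider an odd cycle with vertices $v=0,\dots,2J-2$. Give them *levels* $l_{2r}=J-r$ and $l_{2r-1}=r$. Then $l_0=J$, and the levels on every edge sum to $J$ or $J+1$. Name the $K$ coordinates $w_*$ and $(w_v,w_v')_v$, and define
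$$x_v=e^{il_v\lambda w_v},\qquad y_v=e^{il_v\lambda w_v'},\qquad\beta_v=e^{-(\pi-\tau)l_v\lambda},\qquad h_v=\frac{x_v+y_v^2/x_v}{\beta_v},$$
$$f=\cos w_*+\sum_v\beta_v\big(x_v+x_v^{-1}+y_v+y_v^{-1}\big),$$
$$g_0=-\frac A2\sum_{v=0}^{2J-2}(-1)^vh_vh_{v+1},\qquad g_1=fg_0,\qquad g_2=f^2g_0+A,$$
where $h_{2J-1}=h_0$. On $\mathbb R^K$ the function $f$ is real and bounded, and
$$|g_a|\le CAe^{(\pi-\tau)(J+1)\lambda}\le C\alpha\sqrt\gamma\qquad(a=0,1,2).\tag{2}$$

The cycle is chosen so that all low frequencies cancel in each $g_a$.

**Lemma 8.** *For $a=0,1,2$ there is a complex measure $\rho_a$ on $\Gamma$ that annihilates all analytic functions and satisfies*
$$|\rho_a-g_a\nu|\le C\alpha\gamma\,\sigma,\qquad\operatorname{Re}\rho_a=\big(\operatorname{Re}g_a+O(\alpha\gamma)\big)\nu.$$

*Proof.* Work modulo $t^3$ for a formal variable $t$. Dropping the subscript $v$,
$$(h-t)e^{t\beta(1/x+1/y)}=\frac1\beta\Big(x+\frac{y^2}x\Big)+t\Big(\frac xy+\frac yx+\frac{y^2}{x^2}\Big)+\frac{t^2\beta}2\Big(\frac x{y^2}+\frac{2y}{x^2}+\frac{y^2}{x^3}\Big).$$
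Every monomial has coefficient $O(1/\beta)$ and contains a positive power of $x$ or $y$. This remains true after multiplying by $e^{t\beta(x+y)}$.

Since the cycle is odd, $\sum_v(-1)^v(h_v+h_{v+1})=2h_0$. Hence
$$g_0+tg_1+\frac{t^2}2g_2=-\frac A2\Big[\sum_v(-1)^v(h_v-t)(h_{v+1}-t)+2t(h_0-t)\Big]e^{tf}.$$
So each $g_a$ is a sum of $O(1)$ terms $c_\xi e^{i\xi\cdot w}$ with $c_\xi$ real. For each term there is an $l\in\{J,J+1\}$ such that $|\xi|_+\ge l\lambda$ and $|c_\xi|\le CAe^{(\pi-\tau)l\lambda}$. Therefore $|c_\xi|e^{-\pi|\xi|_+}\le CA/M=C\alpha\gamma$. Take $\rho_a=\sum c_\xi\rho_\xi$. ∎

We now define two distributions on pairs $(w,\eta)\in\mathbb R^K\times\mathbb R$. Under $\mu$, we draw $w\sim\nu$ and set $\eta=f(w)$.

For $\mu'$, write $f^a\nu+2\operatorname{Re}\rho_a=r_a\nu$. By Lemma 8, $r_0\nu$ has mass $1$, and
$$r_0=1+o(1),\qquad r_1-fr_0=O(\alpha\gamma),\qquad r_2-2fr_1+f^2r_0=2A+O(\alpha\gamma).$$
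It follows that $r_2/r_0-(r_1/r_0)^2=(2+o(1))A>0$. Draw $w\sim r_0\nu$, and then draw $\eta$ uniformly from the two points that give it mean $r_1/r_0$ and second moment $r_2/r_0$. Under $\mu'$, the difference $\eta-f(w)$ is uniformly $o(1)$ and has variance $(2+o(1))A$.

### 4.2 The Hamiltonians

First we realize $f$ as a signed average of Hamiltonian entries. Fix a nontrivial character $\chi_*$ of $\mathbb F_2^{\log_2m}$.

**Lemma 9.** *There are $\theta=c/\log^2T$ and functions $\phi_r(w)$, for $r\in\mathbb F_2^{\log_2m}$, each either zero or of the form $\phi(w_l-b)$ with $b$ real, such that*
$$\tilde f(w):=\frac1{\theta m}\sum_r\chi_*(r)\phi_r(w)$$
*is within $1/d$ of $f(w)$ for all $w\in[-\log T,\log T]^K$.*

*Proof.* The function $f$ is a sum of $K$ terms $\cos(\omega w_l)$, with $1\le\omega\le C\log T$ and coefficients $O(e^{-(\pi-\tau)\omega})$. For each term choose $b_0=20\log T+O(1)$ with $\cos\omega b_0=0$. Integration by parts and Fact 6 give, for $|x|\le\log T$,
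$$\int_{-b_0}^{b_0}\phi(x-b)\,\omega\sin(\omega b)\,db=\frac{2\pi\sinh\tau\omega}{\tau\sinh\pi\omega}\cos\omega x+O(T^{-19}).$$
The factor multiplying $\cos\omega x$ is at least $ce^{-(\pi-\tau)\omega}$. So, up to $O(T^{-19})$, $f$ is a sum of integrals of $\phi(w_l-b)$ against signed densities of total variation $O(\log^2T)$.

Choose $\theta$ so that multiplying these densities by $\theta$ makes their total variation at most $1/2$. Cut their positive and negative parts into consecutive pieces of mass $1/m$, discarding the remainders, and replace each piece by an atom within it. Since $\phi$ is bounded and Lipschitz, this changes the approximation to $f$ by $O(b_0/(\theta m))=o(1/d)$. There are at most $m/2$ atoms of each sign. Assign them to indices $r$ with the matching sign $\chi_*(r)$, and set the remaining $\phi_r$ to zero. ∎

Next we show that any set of characters can be made the non-local ones. This is a standard construction of a two-weight code (compare [CK86]).

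**Lemma 10.** *Let $\mathcal S$ be a set of nontrivial characters of a finite $\mathbb F_2$-vector space $G$. If $k\ge|G|^2/2$ and $n\ge2k$, there is a linear surjection $\iota:\mathbb F_2^n\to G$ such that the diagonal Pauli $\chi\circ\iota$ has weight greater than $k$ exactly when $\chi\in\mathcal S$.*

*Proof.* Let $k'=\lfloor2k/|G|\rfloor$. For each $g\in G$, send $k'-\sum_{\chi\in\mathcal S}\chi(g)\ge1$ standard basis vectors to $g$. This uses $k'|G|\le n$ of them. Send the rest to $0$. By orthogonality, a nontrivial $\chi$ takes the value $-1$ on the images of exactly $\frac12|G|(k'+\mathbf 1_{\chi\in\mathcal S})$ basis vectors. ∎

Index the *sites* by $j\in\mathbb F_2^{\log_2d}$, and identify the characters $\chi$ of this group with pairs $(z_1,z_2)\in\mathbb F_{\sqrt d}^2$. Fix $z_0\in\mathbb F_{\sqrt d}\setminus\{0,1\}$. Let $\mathsf B$ be the $d\times d$ matrix that multiplies each character $\chi$ by
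$$\mathsf b(\chi)=\tfrac12\big[(-1)^{\mathrm{tr}(z_1z_2)}-(-1)^{\mathrm{tr}(z_0z_1z_2)}\big]\in\{0,\pm1\}.$$
Then $\mathsf P=\mathsf B^2$ is the orthogonal projector onto the range of $\mathsf B$, and both matrices annihilate constant vectors. For $z\ne0$, all Fourier coefficients of $(-1)^{\mathrm{tr}(zz_1z_2)}$ equal $\pm d^{-1/2}$. Applying this with $z=1,z_0,1+z_0$ gives
$$|\mathsf B_{jj'}|\le d^{-1/2},\qquad|\mathsf P_{jj'}-\tfrac12\mathbf 1_{j=j'}|\le\tfrac12d^{-1/2}.\tag{3}$$

Given a pair $(w^j,\eta_j)$ at each site, define a function on $G=\mathbb F_2^{\log_2d}\times\mathbb F_2^{\log_2m}\times\mathbb F_2^3$ by
$$(j,r,e_1,e_2,e_3)\mapsto\begin{cases}\phi_r(w^j)&\text{if }e_2=0,\ e_1=0,\\-\theta\chi_*(r)(\mathsf B\eta)_j&\text{if }e_2=0,\ e_1=1,\\2\varepsilon_1(-1)^{e_3}&\text{if }e_2=1.\end{cases}$$
The last line adds a fixed non-local term to handle tolerant testing, as in [KK26].

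Let $\mathcal S$ consist of $(-1)^{e_3}$ and the characters $\chi(j)\chi_*(r)\mathsf b(\chi)^{e_1}$ with $\mathsf b(\chi)\ne0$. Since $|G|=O(T^{25})$, Lemma 10 applies when $k\ge T^{51}$ and $n\ge2k$. Let $H$ be the diagonal Hamiltonian obtained by composing the function above with $\iota$.

Its non-local coefficients are $\varepsilon_1$ and, for each $\chi$ with $\mathsf b(\chi)\ne0$, $\theta/4$ times the Fourier coefficient at $\chi$ of the vector $\tilde f-\eta:=(\tilde f(w^j)-\eta_j)_j$. Writing $|\cdot|$ for Euclidean length,
$$\|H_{>k}\|_2^2=\varepsilon_1^2+\frac{\theta^2}{16d}\,|\mathsf P(\tilde f-\eta)|^2.\tag{4}$$

**Lemma 11.** *If $\varepsilon^2\le\theta^2A/20$, then an $(\varepsilon_1,\varepsilon_2)$-tester with $T$ queries answers "close" under $\mu^{\otimes d}$, and "far" under $\mu'^{\otimes d}$, each with probability at least $2/3-o(1)$.*

*Proof.* Under either distribution, with probability $1-o(1)$, all coordinates of all $w^j$ and all entries of $\mathsf B\eta$ have magnitude at most $\log T$. For $\mathsf B\eta$ this is Hoeffding's inequality: the $\eta_j$ are i.i.d. and bounded, and each row of $\mathsf B$ has sum zero and length at most $1$. On this event, $\|H\|_\infty\le1$ and Lemma 9 applies.

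Under $\mu^{\otimes d}$, replacing $\eta$ by $\tilde f$ moves $H$ by at most $d^{-1/2}$ in operator norm. The result has norm at most $1$ and distance exactly $\varepsilon_1$. The replacement changes the final state by $O(Td^{-1/2})=o(1)$.

Under $\mu'^{\otimes d}$, the variables $\eta_j-f(w^j)$ are i.i.d. and bounded, and $\mathsf P$ removes their mean. So $|\mathsf P(f-\eta)|^2$ has expectation $(2+o(1))A\operatorname{Tr}\mathsf P=(1+o(1))Ad$ and variance $O(\operatorname{Tr}\mathsf P^2)=O(d)$. Since $A^2d\to\infty$, Chebyshev's inequality and (4) show that $H$ is $\varepsilon_2$-far with probability $1-o(1)$. ∎

### 4.3 Regularized Norms

Let $\mathcal X$ be the space of finite sums of functions $g(w)e^{it\eta}$, with $g$ analytic and $t\in[-\kappa,\kappa]$. The entries of $U$ are constants, functions $\zeta_\tau(w_l^j-b)$, and functions $e^{\pm i\tau\theta(\mathsf B\eta)_j}$. So the final state $\Psi$ is a vector-valued element of $\mathcal X^{\otimes d}$, with three properties.

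- **(P1)** It is a finite sum of terms $g(w^1,\dots,w^d)e^{it\cdot\eta}$, where $t$ lies in the range of $\mathsf P$ and $g$ depends on at most $T$ sites.
- **(P2)** $|\Psi|=1$ whenever every $(w^j,\eta_j)$ lies in $\Gamma\times\mathbb R$.
- **(P3)** On $(\Omega\times\mathbb R)^d$, every partial derivative of $\Psi$ of order $a\ge0$ in the variables $\eta_j$ has squared length at most $1.005\,\kappa^{2a}$.

The last two follow from Fact 6. For (P3), each query has norm at most $e^{C\gamma}$. Each derivative falls on one of the $T$ queries and multiplies it by a diagonal matrix of norm at most $\pi/\sqrt d$. We fix $c_0$ so that $e^{2C\gamma T}\le1.005$.

Write $\partial=\partial_\eta$. Call a form on $\mathcal X$ a *mixture of mass $b$* if it is the integral of $\kappa^{-2a}|\partial^au(w,\eta)|^2$ against a positive measure of mass $b$ on triples $(a,w,\eta)\in\mathbb Z_{\ge0}\times\Omega\times\mathbb R$. By (P3), a tensor product of mixtures, evaluated at $\Psi$, is at most $1.005$ times the product of their masses.

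For $u\in\mathcal X$, let $u_a=\partial^au(\cdot,0)$, and let $D$ subtract the $\sigma$-average over $w$. Define
$$\mathcal N(u)=\sum_{a\ge0}(2\kappa)^{-2a}\|u_a\|^2,\qquad\mathcal D(u)=\|Du_0\|^2+\|Du_1\|^2.$$
The form $\mathcal N$ is a mixture of mass $4/3$. We bound all Taylor remainders in $\eta$ using
$$\|u_a\|\le(2\kappa)^a\sqrt{\mathcal N(u)},\qquad\mathcal N(\partial u)\le4\kappa^2\mathcal N(u).\tag{5}$$

**Lemma 12.** *There is a $c_1>0$ such that each of the forms*
$$Y(u)=\mu(|u|^2)+c_1\gamma\mathcal D(u)+\kappa^{5/2}\mathcal N(u),\qquad Y'(u)=\mu'(|u|^2)+c_1\gamma\mathcal D(u)+\kappa^{5/2}\mathcal N(u)$$
*is at most a mixture of mass $1+3\kappa^{5/2}$. Consequently $Y^{\otimes d}(\Psi)\le1.01$ and $Y'^{\otimes d}(\Psi)\le1.01$.*

*Proof.* Given $w\in\mathbb R^K$, draw $z$ from harmonic measure at $0$ for the strip $-\gamma\le\operatorname{Im}z\le\pi/2$, and add $z$ to every coordinate of $w$. If $z$ is on the top line, then move each coordinate independently according to harmonic measure for the strip $0\le\operatorname{Im}w_l\le\pi$. Call the resulting distribution $\omega_w$.

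The average of an analytic $g$ under $\omega_w$ is $g(w)$. By (1), $z$ lands in $[-1,1]+i\pi/2$ with probability at least $c\gamma$. Using (1) again, $\omega_w\ge c\gamma\sigma$ whenever $w$ lies in the box $[-1,1]^K$. Thus
$$\int|g|^2d\omega_w=|g(w)|^2+\int|g-g(w)|^2d\omega_w\ge|g(w)|^2+c\gamma\,\mathbf 1_{\rm box}(w)\,\|Dg\|^2.$$

Take $g=u(\cdot,\eta)$, and average over $(w,\eta)\sim\mu$ or $\mu'$. The left side becomes a mixture of mass $1$. By (5),
$$\|Du(\cdot,\eta)\|^2\ge\tfrac12\|Du_0+\eta Du_1\|^2-O(\kappa^4)\mathcal N(u).$$
Conditioned on the box, $\eta$ is bounded and has variance at least $c$, because of the term $\cos w_*$ in $f$. So the average of $\mathbf 1_{\rm box}\|Du_0+\eta Du_1\|^2$ is at least $c\mathcal D(u)$. Adding $2\kappa^{5/2}\mathcal N$ to the mixture proves the first claim. The second follows since $d\kappa^{5/2}=o(1)$. ∎

### 4.4 Moving Smoothing Between Sites

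Define a functional on functions of $(w,\eta)\in\Gamma\times\mathbb R$ by
$$\Lambda(F)=\sum_{a=0}^2\frac1{a!}\int\partial^aF(w,0)\,d\bar\rho_a(w).$$
Each $\bar\rho_a$ annihilates conjugates of analytic functions. Hence $\Lambda(1)=0$, and for $u,q\in\mathcal X$,
$$\Lambda(\bar uq)=\Lambda(\bar u\,Dq).\tag{6}$$
The definition of $\mu'$ and a second-order Taylor expansion give
$$\mu'(|q|^2)=\mu(|q|^2)+2\operatorname{Re}\Lambda(|q|^2)+O(\kappa^3)\mathcal N(q).\tag{7}$$

On $\mathcal X\oplus\mathcal X$, define a form $Q$ and a linear functional $L$ by
$$Q(p,q)=Y(p)+Y'(q)+2\operatorname{Re}\,(\mu+\Lambda)(\bar pq),\qquad L(p,q)=\mu(p+q)+\Lambda(q).$$
Here $(p,q)$ denotes a single vector of $\mathcal X\oplus\mathcal X$.

The *smoothing* of a form $F$ by $b\ge0$ is
$$F_{[b]}(u)=\sum_{a\ge0}\frac{b^a}{a!}F(\partial^au).$$
Smoothing preserves order. It multiplies the pairing of two vectors with $\eta$-dependence $e^{it\eta}$ and $e^{it'\eta}$ by $e^{btt'}$, so successive smoothings add. We split
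$$Q=\mathcal G+\mathcal R,\qquad\mathcal G:=(|L|^2)_{[s]}.$$

**Lemma 13.** *If $\alpha$ is a sufficiently small constant, then $\mathcal R_{[s/2]}\ge0$. Moreover,*
$$|\mathcal R(p,q)|\le C\big(\|Dp_0\|^2+\|Dq_0\|^2+\kappa^2\mathcal N(p)+\kappa^2\mathcal N(q)\big).$$

*Proof.* Abbreviate $\mathcal N=\mathcal N(p)+\mathcal N(q)$ and $\mathcal D=\mathcal D(p)+\mathcal D(q)$. Put $u=p+q-\mu(p+q)$, and
$$X=\mu(|u|^2)^{1/2}+\kappa^2\sqrt{\mathcal N},\qquad V=\nu(|u_1|^2)^{1/2},\qquad W=\sqrt{\mathcal D}+\kappa^2\sqrt{\mathcal N}.$$
Since $\nu\le C\sigma$, every analytic $g$ satisfies $\|g\|\le|\nu(g)|+C\|Dg\|$. Also $|\nu(u_1)|\le V$, and $\mu(u)=0$ gives $|\nu(u_0)|\le C(V+W)$. Together with (5), this shows that for $a\le3$,
$$\|u_a\|\le C(V+W),\qquad\|Dq_a\|\le CW,\qquad\nu(|u_0+fu_1|^2)^{1/2}\le CX.\tag{8}$$

Both $|Q|$ and $|L|^2$ are $O(\mathcal N)$. So by (5),
$$\mathcal R_{[s/2]}(p,q)=(Q-|L|^2)(p,q)+\frac s2Q(\partial p,\partial q)-\frac{3s}2|L(\partial p,\partial q)|^2+O(\kappa^4\mathcal N).\tag{9}$$
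We bound the three terms in turn.

*The first term.* By (7),
$$(Q-|L|^2)(p,q)=\mu(|u|^2)+c_1\gamma\mathcal D+2\operatorname{Re}\Lambda(\bar uq)-|\Lambda(q)|^2+\big(\kappa^{5/2}+O(\kappa^3)\big)\mathcal N.\tag{10}$$
Apply (6) to $\Lambda(\bar uq)$, and replace each $\rho_a$ by $g_a\nu$. By Lemma 8 and (8), the replacement costs $O(\alpha\gamma(V+W)W)$. Since $g_1=fg_0$ and $g_2=f^2g_0+A$, what remains is
$$\nu\Big(\bar g_0\,\overline{(u_0+fu_1)}\,(Dq_0+fDq_1)\Big)+A\,\nu(\bar u_1Dq_1)+\tfrac12\nu\big(\bar g_2(\bar u_2Dq_0+\bar u_0Dq_2)\big).$$
By (2), (5) and (8), these terms are $O(\alpha\sqrt\gamma XW)$, $O(\alpha\gamma MVW)$ and $O(\alpha\sqrt\gamma X(V+W))$ respectively. Therefore
$$|\Lambda(\bar uq)|\le C\alpha\big(X^2+\gamma M^2V^2+\gamma W^2\big).\tag{11}$$
Since $|\rho_a|\le C\alpha\sqrt\gamma\,\sigma$, equation (6) also gives
$$|\Lambda(q)|+|\Lambda(\partial q)|\le C\alpha\sqrt\gamma\,W.\tag{12}$$

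*The second term.* By (5), (6) and (7),
$$Q(\partial p,\partial q)\ge V^2-2\Big|\int\bar u_1\,Dq_1\,d\bar\rho_0\Big|-O(\kappa^3\mathcal N).$$
The integral is $O(\alpha\sqrt\gamma VW+\alpha\gamma(V+W)W)$. For small $\alpha$, this gives
$$Q(\partial p,\partial q)\ge\tfrac12V^2-C\alpha\gamma W^2-O(\kappa^3\mathcal N).\tag{13}$$

*The third term.* Every monomial of $x_0$ and of $x_0f-\beta_0$ has a bounded coefficient and satisfies $|\xi|_+\ge J\lambda$. By Lemma 7,
$$\nu\big(x_0(u_0+fu_1)\big)=\beta_0\,\nu(u_1)+O(e^{-\pi J\lambda})\big(\|u_0\|+\|u_1\|\big).$$
Now $\beta_0=Me^{-\pi J\lambda}$ and $e^{-\pi J\lambda}\ge\sqrt\gamma$. So (8) gives $\gamma M^2|\nu(u_1)|^2\le C(X^2+\gamma V^2+\gamma W^2)$. We also have $L(\partial p,\partial q)=\nu(u_1)+\Lambda(\partial q)+O(\kappa^2\sqrt{\mathcal N})$. Using (12) and $s\le\sqrt\alpha$, we obtain
$$s|L(\partial p,\partial q)|^2\le C\sqrt\alpha\,\big(X^2+\gamma V^2+\gamma W^2\big).\tag{14}$$

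Substituting (10)–(14) into (9) shows that $\mathcal R_{[s/2]}(p,q)$ is at least
$$\Big(\frac12-C\sqrt\alpha\Big)X^2+\Big(\frac{c_1}2-C\sqrt\alpha\Big)\gamma W^2+\Big(\frac14-C\sqrt\alpha-\frac C{M^2}\Big)sV^2+\big(\kappa^{5/2}-C\kappa^3\big)\mathcal N.$$
All four coefficients are positive when $\alpha$ is small and $M$ and $T$ are large.

For the second claim, $\mathcal R=Q-|L|^2+O(\kappa^2\mathcal N)$. By (10)–(12), this is $O(X^2+V^2+W^2+\kappa^2\mathcal N)$. Finally, $X\le C(V+W)$ by (8), while (5) gives $V^2+W^2\le C(\|Dp_0\|^2+\|Dq_0\|^2+\kappa^2\mathcal N)$. ∎

We now use the smoothing carried by $\mathcal G$ at most sites to supply the smoothing needed by $\mathcal R$ at the others.

**Lemma 14.** *Let $\Psi_1$ and $\Psi_2$ be the images of $\Psi$ under two fixed operators of norm at most $2$. Then*
$$Y^{\otimes d}(\Psi_1)+Y'^{\otimes d}(\Psi_2)+2\operatorname{Re}\,(\mu+\Lambda)^{\otimes d}\big(\langle\Psi_1,\Psi_2\rangle\big)\ge-o(1).$$

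*Proof.* Place $\Psi_1$ in $(\mathcal X\oplus0)^{\otimes d}$ and $\Psi_2$ in $(0\oplus\mathcal X)^{\otimes d}$, and let $Z$ be their sum. The left side equals
$$Q^{\otimes d}(Z)=\sum_S\big(\mathcal R^{\otimes S}\otimes\mathcal G^{\otimes S^c}\big)(Z),$$
where $S$ ranges over all sets of sites.

*Terms with $|S|\le\sqrt d/3$ are nonnegative.* By (P1), $Z=\sum_tZ_t$, where $Z_t$ has $\eta$-dependence $e^{it\cdot\eta}$ and $t$ lies in the range of $\mathsf P$. Let $\Xi$ be the Gram matrix of the vectors $Z_t$ under $\mathcal R_{[s/2]}^{\otimes S}\otimes(|L|^2)^{\otimes S^c}$. It is positive semidefinite by Lemma 13. The term for $S$ equals
$$\sum_{t,t'}\Xi_{t,t'}\exp\Big(s\sum_jt_jt_j'-\frac{3s}2\sum_{j\in S}t_jt_j'\Big).$$
By (3), the $S\times S$ submatrix of $\mathsf P$ has norm at most $\frac12+\frac{|S|}{2\sqrt d}\le\frac23$. Hence $\sum_{j\in S}t_j^2\le\frac23|t|^2$ on the range of $\mathsf P$. The bilinear form in the exponent is therefore positive semidefinite there, and so is its entrywise exponential. By the Schur product theorem, the sum is nonnegative.

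*The remaining terms are negligible.* Bound $|\mathcal R|$ by the nonnegative form in Lemma 13. At the cost of a factor $2$, we may then treat $\Psi_1$ and $\Psi_2$ separately. Consider $\Psi_1$, as the other case is identical.

Lemma 13 gives $\mathcal G\le\mathcal G_{[s/2]}\le Q_{[s/2]}$, so $\mathcal G(p,0)\le Y_{[s/2]}(p)$. By Lemma 12, this is at most a mixture of mass $(1+3\kappa^{5/2})e^{s\kappa^2/2}\le e^{\kappa^2}$.

At each site of $S$ we have the form $C(\|Dp_0\|^2+\kappa^2\mathcal N(p))$. Expand the product of these forms. By (P1), a term vanishes if it chooses $\|Dp_0\|^2$ at more than $T$ sites. In all other terms, use $\|Dp_0\|^2\le\mathcal N(p)$. The contribution of $S$ then has magnitude at most $C^{|S|}\kappa^{2|S|-2T}e^{d\kappa^2}$. Since $d\kappa^2=\pi^2T^2$ and $\sqrt d\ge T^6$, the total is at most
$$\kappa^{-2T}e^{\pi^2T^2}\sum_{r>\sqrt d/3}\Big(\frac{CT^2}r\Big)^r=o(1).\qquad∎$$

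**Proposition 15.** *There are $c,C>0$, depending only on $J$ and $\tau_0$, with the following property. Suppose that $\tau\le\tau_0$, $\tau\log T\ge C$, $k\ge T^{51}$, $n\ge2k$, $\varepsilon_1\le1/2$, and*
$$\varepsilon^2\le\frac{c\,T^{-1+\frac\tau{2\pi}\cdot\frac J{J+1}}}{\log^4T}.$$
*Then there is no $\tau$-step $(\varepsilon_1,\varepsilon_2)$-tester with at most $T$ queries.*

*Proof.* For small $c$ we have $\varepsilon^2\le\theta^2A/20$. Suppose a tester exists, and let $O_0$ and $O_1$ be its projectors for "close" and "far". With $b=2^{-1/4}$, set
$$\Psi_1=(bO_0+b^{-1}O_1)\Psi,\qquad\Psi_2=-(b^{-1}O_0+bO_1)\Psi.$$
By (P2), $\langle\Psi_1,\Psi_2\rangle=-1$ throughout $(\Gamma\times\mathbb R)^d$. Since $(\mu+\Lambda)(1)=1$, Lemma 14 gives
$$Y^{\otimes d}(\Psi_1)+Y'^{\otimes d}(\Psi_2)\ge2-o(1).$$

On the other hand, Lemma 11 gives $\mu^{\otimes d}(|\Psi_1|^2)\le\frac23b^2+\frac13b^{-2}+o(1)<0.944$. The form $Y^{\otimes d}-\mu^{\otimes d}(|\cdot|^2)$ is nonnegative. It is at most $0.01$ at $\Psi$ by Lemma 12, and hence at most $0.01\sqrt2$ at $\Psi_1$. So $Y^{\otimes d}(\Psi_1)<0.96$. In the same way $Y'^{\otimes d}(\Psi_2)<0.96$, a contradiction. ∎

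**Proof of Theorem 1.** We may assume $\delta<1$. Choose $J$ so large that
$$\Big(\frac{4\pi}{2\pi-\tau}-\delta\Big)\Big(1-\frac\tau{2\pi}\cdot\frac J{J+1}\Big)<2.$$
For small $\varepsilon$, Proposition 15 applies with $\tau_0=\tau$ and $T=\lfloor\varepsilon^{-4\pi/(2\pi-\tau)+\delta}\rfloor\le\varepsilon^{-4}$. ∎

**Proof of Corollary 3.** Write $\ell=\log(1/\varepsilon)$, and suppose the evolution time is at most $\varepsilon^{-2}\ell^a$. If $\tau\ge C'(\log\ell)/\ell$, the tester makes at most $T=\lceil\varepsilon^{-2}\ell^{a+1}\rceil$ queries, and $T^{\tau/3\pi}\ge\ell^{2C'/3\pi}$. For large $C'$ and small $\varepsilon$, this contradicts Proposition 15 with $J=2$. ∎

**Remark 16.** Theorem 1 also holds under the promise $\operatorname{Tr}H=0$. The unsigned average $\frac1m\sum_r\phi_r$ is within $o(1/T)$ of a bounded sum of odd functions of single coordinates, so its $\nu$-mean is $o(1/T)$. Each monomial of $g_0$ oscillates at frequency at least $\lambda$ in two coordinates, so it contributes $O(e^{-\lambda^2/2})$ against such a sum. By Lemma 8 and concentration over the sites, $2^{-n}\operatorname{Tr}H=O(\alpha/T)$ with probability $1-o(1)$ under both distributions. Removing the trace and rescaling changes success probabilities by $O(\alpha)$ and squared distances by $O(1/T)$. The proof absorbs both changes when $\tau$ is fixed.

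## 5 Upper Bound

Fix $\delta>0$ with $\delta<1$ and $\tau+3\delta<\pi$. Constants in this section depend only on $\tau$ and $\delta$, and $N$ is a large parameter.

As in [ADG24, KL25], operators act on one half of the maximally entangled state $|\Phi\rangle$. Let $\Pi$ project onto the span of the Bell states $P|\Phi\rangle$ with $|P|>k$, and put
$$\mathcal B(X,X')=\langle\Phi|X\Pi X'|\Phi\rangle=\sum_{|P|>k}\widehat X(P)\widehat{X'}(P).$$
This bilinear form is symmetric, vanishes when either argument is a scalar, and satisfies $\overline{\mathcal B(X,X')}=\mathcal B(X^\dagger,X'^\dagger)$. We want to estimate $\mathcal B(H,H)$.

The spectrum of $U$ lies in the arc $\mathcal I=\{e^{i\vartheta}:|\vartheta|\le\tau\}$. Define the opposite arc $\mathcal O=\{e^{i\vartheta}:\tau+\delta\le|\vartheta|\le\pi\}$, and the function
$$g_H(z,z')=\mathcal B\big((z-U)^{-1},(z'-U)^{-1}\big).$$
It is holomorphic for $z$ and $z'$ in the Riemann sphere minus $\mathcal I$.

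**Lemma 17.** *For $z,z'\in\mathcal O$, we can estimate $g_H(z,z')$ within $O(1/N)$, with failure probability at most $N^{-3}$, using $O(N^{1+3\delta}\log^2N)$ queries.*

*Proof.* The operator $K_z=i(z+U)(z-U)^{-1}$ is Hermitian and has norm $O(1)$. Also $\mathcal B(K_z,K_{z'})=-4zz'g_H(z,z')$. By polarization, it suffices to estimate $\mathcal B(F,F)$ for $F=K_z+K_{z'}$, including the case $z=z'$.

For small $t>0$,
$$B_{z,t}:=\frac{1+itK_z}{1-itK_z}=\frac{(1-t)z-(1+t)U}{(1+t)z-(1-t)U}.$$
As a function of $U$, this has modulus $1$ on the unit circle, and its pole has modulus $\frac{1+t}{1-t}$. Truncate its Taylor series, rescale slightly, and apply Fact 5. This implements the unitary $B_{z,t}$, or its controlled version, to error $N^{-4}$ with $O(t^{-1}\log(N/t))$ queries.

Let $R$ be the known unitary that acts as $1$ on $|\Phi\rangle$, as $i$ on the range of $\Pi$, and as $-1$ on the remaining Bell states. Set
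$$W_t=RB_{z,t}B_{z',t}=R\big(1+2itF-2t^2F^2+O(t^3)\big).$$
The eigenvalue $1$ of $R$ is simple and at distance at least $\sqrt2$ from the others. By analytic perturbation theory [Kat66], it continues to an eigenvalue $e^{i\varphi(t)}$ of $W_t$, where $\varphi$ is holomorphic and bounded on a disc of constant radius. The corresponding eigenvector is within $O(|t|)$ of $|\Phi\rangle$.

Write $F|\Phi\rangle=F_0|\Phi\rangle+|F_\perp\rangle$, with $|F_\perp\rangle$ orthogonal to $|\Phi\rangle$. The coefficient of $t$ in the eigenvalue is $2iF_0$. The coefficient of $t^2$ is
$$-2\langle\Phi|F^2|\Phi\rangle-4\langle F_\perp|R(1-R)^{-1}|F_\perp\rangle=-2F_0^2-2i\,\mathcal B(F,F),$$
because $r/(1-r)$ equals $-\frac12$ at $r=-1$ and $\frac{i-1}2$ at $r=i$. Therefore
$$\varphi(t)=2F_0t-2\mathcal B(F,F)\,t^2+O(t^3).$$

Let $h=N^{-\delta}$ and $p=\lceil1/\delta\rceil+1$. For each $t=h,2h,\dots,ph$, run phase estimation for $W_t$ on $|\Phi\rangle$ with precision $h^2/N$, and take the median of $O(\log N)$ runs. Each run applies controlled $W_t$ at most $O(N^{1+2\delta})$ times. Interpolating these values together with $\varphi(0)=0$ recovers the coefficient of $t^2$ within $O(h^{p-1}+1/N)=O(1/N)$. ∎

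### 5.1 Algorithm

> **Algorithm 1: Fixed-Step Locality Estimator**
>
> 1. For all integers $|a|,|b|\le N^\delta$, estimate $\mathcal B(U^a,U^b)$ within $N^{-1/2}$.
> 2. For all $z,z'$ in an equally spaced grid of $\lceil N^\delta\rceil$ points on $\mathcal O$, estimate $g_H(z,z')$ using Lemma 17.
> 3. Choose any Hamiltonian $H'$ with $\|H'\|_\infty\le1$ that agrees with all estimates within their stated errors. Return $\|H'_{>k}\|_2^2$.

Step 1 needs no inverse queries. By conjugation we may assume $b\ge0$. The quantity is the average of $\langle\Phi|U^aVU^b|\Phi\rangle$ over $V\in\{I,2\Pi-I\}$. For $a\ge0$, this is the overlap of $|\Phi\rangle$ with $U^aVU^b|\Phi\rangle$. For $a<0$, it is the overlap of $U^{|a|}|\Phi\rangle$ with $VU^b|\Phi\rangle$. A Hadamard test estimates either one.

So $O(N^{1+5\delta}\log^2N)$ queries make all estimates accurate with probability at least $2/3$. In that event $H$ itself is a valid choice in Step 3.

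**Lemma 18.** *If all estimates are accurate, Algorithm 1 returns $\|H_{>k}\|_2^2$ within $O\big(N^{-1+\frac{\tau+2\delta}{2(\pi-\delta)}}\big)$.*

*Proof.* Let $g=g_H-g_{H'}$. It is $O(1/N)$ on the grid, and its derivatives of each fixed order are bounded on $\mathcal O\times\mathcal O$. Local interpolation of degree $\lceil1/\delta\rceil$ in each variable gives
$$|g|=O(1/N)\quad\text{on }\mathcal O\times\mathcal O.\tag{15}$$

Next suppose $z$ is at least a fixed distance from $\mathcal I$. Multiplying $x\mapsto(z-x)^{-1}$ by a smooth cutoff equal to $1$ on $\mathcal I$ gives a smooth function on the circle. Its Fourier coefficients decay faster than any power, uniformly in $z$. Expanding both resolvents in this way and using Step 1,
$$|g|=O(N^{-1/2})\quad\text{when }z,z'\text{ are at least a fixed distance from }\mathcal I.\tag{16}$$

Let $\zeta=\zeta_{\tau+\delta}$. For real $x,x'$ and any choice of the two signs, consider
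$$\xi\mapsto g\big(\zeta(x+i\pi\pm\xi),\ \zeta(x'+i\pi\pm\xi)\big),\qquad0\le\operatorname{Im}\xi\le\pi-\delta.$$
By Fact 6, both arguments stay a fixed distance from $\mathcal I$, and they lie in $\mathcal O$ for real $\xi$. So (16) holds throughout this strip, and (15) holds on its bottom line. The three-lines theorem bounds the value at $\xi=i(\tau+2\delta)$ by $O\big(N^{-1+\frac{\tau+2\delta}{2(\pi-\delta)}}\big)$.

This bounds $g$ on $\mathcal C\times\mathcal C$, where $\mathcal C$ is the closed curve formed by the images of the lines $\operatorname{Im}w=\pi\pm(\tau+2\delta)$. The curve bounds a lens containing $\mathcal I$. The points $0$ and $\infty$ correspond to heights $\pi\mp(\tau+\delta)$, so they lie outside the closed lens. The logarithm therefore extends holomorphically from $\mathcal I$ to the lens, and Cauchy's formula gives
$$\mathcal B(H,H)-\mathcal B(H',H')=\frac1{(2\pi\tau)^2}\oint_{\mathcal C}\oint_{\mathcal C}\log z\,\log z'\;g(z,z')\,dz\,dz'.$$
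The curve has constant length, and the logarithm is bounded on it. ∎

**Proof of Theorem 2.** Choose $N$ so that the error in Lemma 18 is below $\varepsilon^2/2$, and compare the output with $(\varepsilon_1^2+\varepsilon_2^2)/2$. Up to logarithmic factors, the number of queries is $O(\varepsilon^{-E(\delta)})$, where
$$E(\delta)=\frac{2(1+5\delta)}{1-\frac{\tau+2\delta}{2(\pi-\delta)}}.$$
Since $E(\delta)\to\frac{4\pi}{2\pi-\tau}$ as $\delta\to0$, running the algorithm with a sufficiently small value of $\delta$ proves the theorem. ∎

## A Fixed-Step Testing with Inverse Queries

For comparison, we record a consequence of standard techniques.

**Proposition 19.** *Fix $\tau\in(0,\pi)$ and $\delta>0$. With controlled access to both $U$ and $U^\dagger$, there is a $(0,\varepsilon)$-tester making $O(\varepsilon^{-1-\delta})$ queries.*

*Proof.* Extend $e^{i\vartheta}\mapsto-\vartheta/\tau$ from $|\vartheta|\le\tau$ to a smooth function on the circle. Truncating its Fourier series at degree $O(\varepsilon^{-\delta})$ gives $\widetilde H=\sum_ac_aU^a$, with $\|\widetilde H-H\|_\infty\le\varepsilon/4$ and $\sum_a|c_a|=O(1)$.

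A linear combination of unitaries [CW12] prepares a state with a flagged component $\Pi\widetilde H|\Phi\rangle/\sum_a|c_a|$. The vector $\Pi\widetilde H|\Phi\rangle$ has length at most $\varepsilon/4$ if $H$ is $k$-local, and at least $3\varepsilon/4$ if $H$ is $\varepsilon$-far. Amplitude estimation [BHMT02] separates these cases with $O(1/\varepsilon)$ uses of the preparation circuit and its inverse. ∎

The $\Omega(1/\varepsilon)$ lower bound of [KL25] allows inverse queries, so the exponent $1$ is optimal.
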